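# A short proof of strong convergence of a hybrid f-projection method for maximal monotone operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Saewan's strong convergence theorem for a hybrid generalized f-projection scheme that approximates a zero of a maximal monotone operator. Each step of the scheme cuts the current set by an affine inequality, and we identify the limit from one lower bound and one upper bound on this affine function. The proof uses no continuity of the duality mapping or its inverse, no projection inequalities, and no weak or Mosco convergence. It works in every uniformly convex and smooth Banach space, provided that the zero set is nonempty and lies in the initial set, and that the relaxation weight and the resolvent parameter stay away from zero along a common subsequence.**

## I. Introduction

Let $E$ be a real Banach space and let $T\subset E\times E^*$ be maximal monotone. Convex minimization problems and monotone variational inequalities can both be written as the inclusion

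$$0\in Tu. \tag{1}$$

The proximal point algorithm of Martinet [1] and Rockafellar [2] treats (1) by iterating resolvents of $T$. Even in a Hilbert space its convergence may be only weak [3]. Solodov and Svaiter [4] obtained strong convergence by adding a projection step. Strongly convergent methods in Banach spaces were then given by Kamimura and Takahashi [5] and by Kohsaka and Takahashi [6]. In 2008, Takahashi, Takeuchi and Kubota [7] introduced the shrinking projection method, which projects one fixed vector onto a decreasing sequence of convex sets.

In Banach spaces the metric projection is often replaced by Alber's generalized projection [8]. Wu and Huang [9] added a convex term $f$ to the functional being minimized, and Li, Huang and O'Regan [10] applied the resulting generalized $f$-projection $\Pi^f$ to fixed point problems. In 2021, Saewan [11] studied the following scheme, whose notation is explained in Section II. Starting from $x_1\in C_1=C$, put

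$$\begin{cases} y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}x_n\big),\\ C_{n+1}=\{z\in C_n: G(z,Jy_n)\le G(z,Jx_n)\},\\ x_{n+1}=\Pi^f_{C_{n+1}}x_1. \end{cases} \tag{2}$$

Theorem 1 of [11] states that $x_n\to\Pi^f_{T^{-1}0}x_1$ when $E$ is uniformly convex and uniformly smooth, $C$ is a closed convex set containing $D(T)$, $f:E\to\mathbf R$ is convex and lower semicontinuous, $T^{-1}0\ne\emptyset$, $\liminf(1-\alpha_n)>0$ and $r_n\to\infty$. Its proof uses the inequalities for $\Pi^f$ from [10] and a chain of limits carried from $E$ to $E^*$ by the uniform continuity of $J$. Recent work on related schemes follows the same pattern [12].

The shortest earlier approach that we know is due to Kimura and Takahashi [13]; see [14] for monotone operators. They obtain the limit of the iterates from Tsukada's theorem [15] on metric projections onto Mosco convergent sets, whose analogue for generalized projections is in [16]. They then insert this limit into the inequality defining $C_{n+1}$ and identify it through norm convergence in $E^*$.

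As in [11] and [13], we first prove that $\{x_n\}$ converges, and as in [13] we use that its limit lies in every $C_n$. The simplification lies in working directly with the affine function

$$\ell_n(z)=G(z,Jx_n)-G(z,Jy_n).$$

Monotonicity gives a lower bound for $\ell_n$, and the definition of smoothness gives $\limsup\ell_n(w)\le0$ for every $w$. Together these show that the limit is a zero of $T$. We never need the convergence of $\{y_n\}$ or of any sequence in $E^*$. The two lemmas that we use are elementary and are proved in full. The argument gives Saewan's theorem at full strength, and it requires neither uniform smoothness nor $r_n\to\infty$.

## II. Preliminaries

Throughout, $E$ is a uniformly convex and smooth real Banach space. *Uniform convexity* means that $a_n-b_n\to0$ whenever $\|a_n\|=\|b_n\|=1$ and $\|a_n+b_n\|\to2$. *Smoothness* means that $t\mapsto\|p+tu\|$ is differentiable at $0$ for all $p\neq0$ and all $u$. The *normalized duality mapping* $J$ assigns to $x$ the unique $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$.

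A set $T\subset E\times E^*$ is *monotone* if $\langle v-w,v^*-w^*\rangle\ge0$ for all $(v,v^*),(w,w^*)\in T$. It is *maximal monotone* if, in addition, no pair can be added to it without destroying monotonicity.

We quote two standard facts, which serve only to give (2) a meaning [17], [18]. First, $J:E\to E^*$ is bijective. Second, if $T$ is maximal monotone, $r>0$ and $x\in E$, then exactly one $v\in E$ satisfies $Jx\in Jv+rTv$. This point is the *resolvent* $J_rx$.

For $z,x,a,b\in E$ put

$$\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2,\qquad \Delta(a,b)=\|a\|^2+\|b\|^2-2\Big\|\frac{a+b}2\Big\|^2 .$$

Both functions are nonnegative, because $\phi(z,x)\ge(\|z\|-\|x\|)^2$ and $\Delta(a,b)\ge\frac12(\|a\|-\|b\|)^2$. Moreover,

$$\Delta(z,x)\le\phi(z,x)\le\Delta(z,2x-z), \tag{3}$$

since expansion shows that the two gaps equal $2\phi(\frac{z+x}2,x)$ and $\phi(2x-z,x)$, respectively. For all $p,u\in E$, including $p=0$, the function $t\mapsto\|p+tu\|^2$ is differentiable at $0$. Hence

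$$\lim_{t\downarrow0}\frac{\Delta(p+tu,\,p-tu)}{t}=0. \tag{4}$$

The first lemma is a familiar form of uniform convexity; see [19].

*Lemma 1:* If $\{b_n\}$ is bounded and $\Delta(a_n,b_n)\to0$, then $a_n-b_n\to0$.

**Proof.** Otherwise, along a subsequence, $\|a_n-b_n\|\ge\varepsilon>0$ and $\|b_n\|\to s$. The lower bound for $\Delta$ gives $\|a_n\|\to s$. Hence $2s\ge\varepsilon$ and $\|a_n+b_n\|\to2s$. The sum of the unit vectors $a_n/\|a_n\|$ and $b_n/\|b_n\|$ therefore has norm tending to $2$, while their difference does not tend to $0$. This contradicts uniform convexity. ∎

Let $C\subset E$ be nonempty, closed and convex, let $f:C\to\mathbf R$ be convex and lower semicontinuous, and let $\rho>0$. Put

$$G(z,Jx)=\phi(z,x)+2\rho f(z)\qquad(z\in C,\ x\in E).$$

If $G(\cdot,Jx)$ has a unique minimizer on a set $D\subset C$, this minimizer is called the *generalized $f$-projection* $\Pi^f_Dx$.

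The second lemma is the classical midpoint argument for nearest points, applied to decreasing sets. For related convergence results, see [15], [16] and [20].

*Lemma 2:* Let $x\in C$ and $g=G(\cdot,Jx)$. Then $g$ is bounded below on $C$. Let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $C$ with nonempty intersection $D$, and let $z_n\in D_n$ satisfy $g(z_n)-\inf_{D_n}g\to0$. Then $g$ has a unique minimizer on $D$, and $\{z_n\}$ converges strongly to it.

**Proof.** By lower semicontinuity there is $\eta>0$ such that $f(z)\ge f(x)-1$ for $z\in C$ with $\|z-x\|\le\eta$. By convexity, $f(z)\ge f(x)-1-\|z-x\|/\eta$ on all of $C$. Since $\phi(\cdot,x)$ grows quadratically, $g$ is bounded below and has bounded sublevel sets. Since $g-\|\cdot\|^2$ is convex,

$$\Delta(a,b)\le g(a)+g(b)-2g\Big(\frac{a+b}2\Big)\qquad(a,b\in C). \tag{5}$$

The numbers $m_n=\inf_{D_n}g$ increase to a limit $m\le\inf_Dg<\infty$. Thus $g(z_n)\to m$, and $\{z_n\}$ is bounded. For any indices $k_n\ge n$, the midpoint of $z_{k_n}$ and $z_n$ lies in $D_n$, so

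$$\Delta(z_{k_n},z_n)\le g(z_{k_n})+g(z_n)-2m_n\to0.$$

By Lemma 1, $\{z_n\}$ is a Cauchy sequence. Its limit $p$ lies in $D$ and satisfies $g(p)\le m$, so $p$ minimizes $g$ on $D$. Any minimizer $p'$ on $D$ has $\Delta(p,p')=0$ by (5), and Lemma 1 gives $p'=p$. ∎

Taking $D_n=D$ and any minimizing sequence, we see that $\Pi^f_Dx$ exists for every $x\in C$ and every nonempty closed convex $D\subset C$.

## III. Main Results

*Theorem 1:* Let $C$ be a closed convex subset of a uniformly convex and smooth Banach space $E$, let $f:C\to\mathbf R$ be convex and lower semicontinuous, and let $\rho>0$. Let $T\subset E\times E^*$ be maximal monotone with $\emptyset\ne T^{-1}0\subset C$. Suppose that $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy

$$\limsup_{n\to\infty}\,\min\{1-\alpha_n,\,r_n\}>0. \tag{6}$$

Then, for every $x_1\in C_1=C$, the sequence (2) is well defined and converges strongly to $\Pi^f_{T^{-1}0}x_1$.

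This contains [11, Theorem 1]. Indeed, uniformly smooth spaces are smooth, $D(T)\subset C$ implies $T^{-1}0\subset C$, and the conditions $\liminf(1-\alpha_n)>0$ and $r_n\to\infty$ imply (6).

**Proof.** *A lower bound for the cut.* Suppose that $x_n$ has been defined. Put $\beta_n=1-\alpha_n$, $v_n=J_{r_n}x_n$ and $v_n^*=(Jx_n-Jv_n)/r_n\in Tv_n$. Since $Jx_n-Jy_n=\beta_nr_nv_n^*$, the function

$$\ell_n(z):=\phi(z,x_n)-\phi(z,y_n)=\|x_n\|^2-\|y_n\|^2-2\beta_nr_n\langle z,v_n^*\rangle$$

is continuous and affine on $E$, and $C_{n+1}=\{z\in C_n:\ell_n(z)\ge0\}$. Convexity of the squared norm of $E^*$ gives

$$\phi(v_n,y_n)\le\alpha_n\phi(v_n,x_n)+\beta_n\phi(v_n,v_n)=\alpha_n\phi(v_n,x_n).$$

Hence $\ell_n(v_n)\ge\beta_n\phi(v_n,x_n)$. By (3) and monotonicity, every $(w,w^*)\in T$ satisfies

$$\begin{aligned}\ell_n(w)&=\ell_n(v_n)+2\beta_nr_n\langle v_n-w,v_n^*\rangle\\ &\ge\beta_n\Delta(v_n,x_n)+2\beta_nr_n\langle v_n-w,w^*\rangle.\end{aligned} \tag{7}$$

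*Convergence.* With $w^*=0$, (7) shows that $\ell_n\ge0$ on $T^{-1}0$. By induction, every $C_n$ is closed and convex and contains $T^{-1}0$, and every $x_n$ is defined. Lemma 2, applied with $D_n=C_{n+1}$ and $z_n=x_{n+1}$, shows that $x_n\to p$, where $p$ is the unique minimizer of $G(\cdot,Jx_1)$ on $\bigcap_nC_n$. This intersection contains $T^{-1}0$, so it remains only to prove that $p\in T^{-1}0$.

*An upper bound for the cut.* Fix $w\in E$ and $t\in(0,1)$, and put $z=p+t(w-p)$. Since $\ell_n$ is affine and $\ell_n(p)\ge0$, we get from (3) that

$$t\,\ell_n(w)\le\ell_n(z)\le\phi(z,x_n)\le\Delta(z,2x_n-z).$$

As $n\to\infty$, the right side tends to $\Delta\big(p+t(w-p),\,p-t(w-p)\big)$. Divide by $t$ and let $t\downarrow0$. By (4),

$$\limsup_{n\to\infty}\ell_n(w)\le0\qquad\text{for every }w\in E. \tag{8}$$

*Comparison of the bounds.* By (6), there are $c>0$ and an infinite set $N$ of indices on which $\beta_n\ge c$ and $r_n\ge c$. Take first $w\in T^{-1}0$ and $w^*=0$. Then (7) and (8) give $\Delta(v_n,x_n)\to0$ along $N$, so $v_n\to p$ along $N$ by Lemma 1.

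Now take any $(w,w^*)\in T$. If $d=\langle p-w,w^*\rangle$ were positive, then (7) would give $\ell_n(w)\ge c^2d$ for all large $n\in N$, contrary to (8). Thus $\langle p-w,0-w^*\rangle\ge0$ for all $(w,w^*)\in T$, and maximality gives $0\in Tp$. ∎

*Remark 1:* The case $w^*=0$ of (7) is essentially the estimate obtained in [11] from the resolvent inequality of Kohsaka and Takahashi [6]. Keeping the term with $w^*$ lets one inequality do three jobs: it gives $T^{-1}0\subset C_n$, then $v_n\to p$ along $N$, and then $0\in Tp$. Lemma 1 and the left half of (3) take the place of a lemma of Kamimura and Takahashi [5]. The proof of (8) adapts the classical difference-quotient argument behind Šmulian's criterion for smoothness; see [19]. Applying that argument to $\ell_n$ is what removes the chain of limits (15)–(19) and (21)–(25) of [11].

For $f=0$, the operator $\Pi^f$ is Alber's generalized projection $\Pi$, and Theorem 1 takes the following form.

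*Corollary 1:* Let $E$, $C$, $T$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 1. Let $x_1\in C_1=C$, define $y_n$ as in (2), and put

$$C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n)\},\qquad x_{n+1}=\Pi_{C_{n+1}}x_1.$$

Then $\{x_n\}$ converges strongly to $\Pi_{T^{-1}0}x_1$.

## IV. Applications

We record the two applications considered in [11]. Let $E$, $C$, $f$, $\rho$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem 1, and let $x_1\in C_1=C$.

### A. Convex minimization problem

*Theorem 2:* Let $F:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and suppose that its set $S$ of minimizers satisfies $\emptyset\neq S\subset C$. Generate $\{x_n\}$ by (2), with $J_{r_n}x_n$ replaced by

$$v_n=\operatorname*{argmin}_{u\in E}\Big\{F(u)+\frac1{2r_n}\phi(u,x_n)\Big\}.$$

Then $\{x_n\}$ converges strongly to $\Pi^f_Sx_1$.

**Proof.** The subdifferential $T=\partial F$ is maximal monotone [21], and $T^{-1}0=S$. For $v=J_rx$, the inclusion $(Jx-Jv)/r\in\partial F(v)$ can be rewritten as

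$$F(u)+\frac{\phi(u,x)}{2r}\ge F(v)+\frac{\phi(v,x)}{2r}+\frac{\phi(u,v)}{2r}\qquad(u\in E).$$

By (3) and Lemma 1, $\phi(u,v)>0$ for $u\ne v$. Hence the minimizer $v_n$ exists, is unique and equals $J_{r_n}x_n$, and Theorem 1 applies. ∎

The condition $S\subset C$ is not stated in [11, Theorem 2]. Some condition relating $S$ to $C$ is necessary, because the iterates stay in $C$.

### B. Variational inequality problem

For $A:C\to E^*$, let $VI(A,C)$ be the set of $v\in C$ such that $\langle u-v,Av\rangle\ge0$ for all $u\in C$. The operator $A$ is *hemicontinuous* if it is weak* continuous along line segments.

*Theorem 3:* Let $A:C\to E^*$ be monotone and hemicontinuous, with $VI(A,C)\ne\emptyset$. Generate $\{x_n\}$ by (2), with $J_{r_n}x_n$ replaced by the unique $v_n\in C$ such that

$$\Big\langle u-v_n,\ Av_n+\frac{Jv_n-Jx_n}{r_n}\Big\rangle\ge0\qquad(u\in C). \tag{9}$$

Then $\{x_n\}$ converges strongly to $\Pi^f_{VI(A,C)}x_1$.

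**Proof.** For $v\in C$ put $Tv=Av+N_C(v)$, where $N_C(v)=\{v^*\in E^*:\langle u-v,v^*\rangle\le0\text{ for all }u\in C\}$, and put $Tv=\emptyset$ otherwise. Rockafellar [18] proved that this operator is maximal monotone. Its zero set is $VI(A,C)\subset C$, and (9) says exactly that $Jx_n\in Jv_n+r_nTv_n$. So $v_n=J_{r_n}x_n$, and Theorem 1 applies. ∎

## V. Conclusion

Saewan's theorem follows from a midpoint argument and the two bounds (7) and (8) on the affine function that defines each cut. Apart from making the scheme meaningful, uniform convexity enters only through Lemma 1, and smoothness only through (4). For this reason the same proof covers uniformly convex spaces that are merely smooth, and all parameters satisfying (6).
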